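# Chaotic Recurrent Models and Langevin Chains Admit Only a Logarithmic Parallel Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel-in-time solvers evaluate a recurrent network or a Markov chain at all time steps at once, and they stall when the dynamics are chaotic. Existing theory explains this for particular solvers, under uniform assumptions on the Jacobians. We study all black-box algorithms for $T$ steps of a smooth dissipative recursion with given Gaussian inputs, using $P\ge T$ queries per round. We prove that (1) a positive Lyapunov exponent forces $\Omega(T/\log P)$ rounds, even for constant accuracy; (2) this bound is attained; (3) a negative exponent alone allows $O(\log T)$ rounds with linear work; and (4) for the Langevin algorithm in dimension at least three, both regimes occur arbitrarily close to every smooth target that is strongly log-concave outside a ball. The almost-sure growth rate of the Jacobian therefore decides parallelizability, and no property of the target that survives small changes of its density can do so.

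## 1 Introduction

Recurrent networks and Markov chain Monte Carlo (MCMC) samplers are usually evaluated one step at a time. A recent line of work instead fixes the inputs, or the random seed, and solves for the whole trajectory in parallel (Song et al., 2021; Danieli et al., 2023; Lim et al., 2024; Zoltowski et al., 2025). Each solver iteration evaluates the update map at many points simultaneously, so the speedup depends on how many iterations are needed.

Gonzalez et al. (2025) relate this number to the largest Lyapunov exponent. Their results leave three questions open.

- Their negative result says that one least-squares formulation is ill-conditioned. Could a different algorithm parallelize a chaotic model?
- Their positive result assumes contraction along every sequence of states. Does a negative exponent, which concerns only typical sequences, suffice?
- They ask for a theoretical justification of parallel MCMC, and for a characterization of the algorithms and targets on which it works. Is a well-behaved target enough?

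We answer these questions for smooth dissipative recursions with additive Gaussian inputs. This class contains tanh recurrent networks and the Langevin algorithm. The answers are no, yes, and no. Our main result is the first of them, a tight lower bound that holds for every algorithm and near every chaotic map in the class.

Sec. 2 defines the model and Sec. 3 reviews earlier work. Sec. 4 gives a solvable example, and Sec. 5 states the results. Complete proofs are in Appendix A.

## 2 Background

**Notation and Terminology.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator norms, and set $\|w\|_{C^r}=\max_{j\le r}\sup_x\|D^jw(x)\|$. Positive constants $c,C$ may change from line to line. They may depend on the map, the dimension and the input covariance, but never on $T$, $P$ or the accuracy $\varepsilon$.

We consider the recursion
$$X_0=0,\qquad X_{t+1}=f(X_t)+\xi_t,\tag{1}$$
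where the inputs $\xi_t\in\mathbb R^d$ are independent $N(0,\Gamma)$ vectors and $\Gamma\succ0$.

**Definition 1.** A $C^2$ map $f$ is *regular* if there are $K\ge1$ and $\rho\in(0,1)$ such that:

- **(R1)** $\|Df(x)\|\le K$, $\|D^2f(x)\|\le K$ and $\|Df(x)^{-1}\|\le e^{K(1+|x|)}$ for all $x$.
- **(R2)** $|f(x)-f(y)|\le\rho|x-y|+K$ for all $x,y$.
- **(R3)** There are arbitrarily large balls on which $\|Df\|\le\rho$.

The map $f(x)=W\tanh(x)$ is regular when $W$ is invertible, and (1) then describes the pre-activations of a recurrent network.

For the second example, call a smooth potential $V$ *confining* if its second and third derivatives are bounded and $\nabla^2V\succeq\mu I$ outside a ball, for some $\mu>0$. The Langevin algorithm for the target proportional to $e^{-V}$ has
$$f(x)=x-h\nabla V(x),\qquad \Gamma=2hI.$$
This map is regular when $V$ is confining and $h\sup\|\nabla^2V\|\le1/2$.

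For regular $f$, the chain (1) is tight by (R2) and has a positive transition density. It therefore has a unique invariant law, which is equivalent to Lebesgue measure. Put
$$J_{s,t}=Df(X_{t-1})\cdots Df(X_s),\qquad \lambda(f)=\lim_{t\to\infty}\tfrac1t\log\|J_{0,t}\|,$$
with $J_{s,s}=I$. For the stationary chain, this *Lyapunov exponent* exists almost surely and is constant (Furstenberg and Kesten, 1960). It has the same value from every starting point, because $X_1$ has a density and $Df$ is invertible.

**Definition 2.** A *parallel algorithm of width $P$* receives $\xi_0,\dots,\xi_{T-1}$ and has query access to an unknown update map $g$. In each *round* it submits at most $P$ points, and receives the value and all existing derivatives of $g$ at those points. It may be randomized, and computation between rounds is free. Its task is to approximate the trajectory $X^g$ obtained by using $g$ in (1).

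To measure the difficulty at a particular map $f$, we reveal $f$ to the algorithm and promise that $g$ belongs to
$$\mathcal N_{r,\eta}(f)=\{f+\nabla w:\ w\in C^\infty(\mathbb R^d),\ \|w\|_{C^r}\le\eta\},\qquad r\ge3,\quad 0<\eta\le1.$$
The perturbations are gradients, so a neighborhood of a Langevin map contains only Langevin maps.

## 3 Related Works

**Parallelizing over the Sequence Length.** Jacobi, Picard, Newton and quasi-Newton solvers all fit Definition 2. The closest work is Gonzalez et al. (2025). They bound the Polyak–Łojasiewicz constant of the squared residual and derive convergence rates for Gauss–Newton. Their condition (10) requires Jacobian products of length $k$ to have norm of order $e^{\lambda k}$ along all sequences of states. With $\lambda<0$, this fails for every nonconvex Langevin potential, as a constant sequence at a point of negative curvature shows.

The belief that chaos obstructs parallel time integration is older (Wang et al., 2013). Our algorithm for negative exponents uses the known idea of running segments of a chain in parallel and relying on coalescence (Neal, 1999). Parallel samplers such as that of Anari et al. (2024) address a different task, in which only the law of the output matters.

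**Lower Bounds on Parallel Rounds.** Kung (1976) bounds the speedup for exact algebraic evaluation of nonlinear rational recurrences. That bound also applies to contracting recurrences, so it does not address approximation. Round lower bounds in convex optimization go back to Nemirovski (1994) and hide information in many orthogonal directions. We borrow their round-by-round simulation argument. Our dimension is fixed, and the dynamics hide the information.

**Products of Random Jacobians.** The relation between negative exponents and synchronization is studied by Baxendale (1991), Flandoli et al. (2017), and Doukhan and Truquet (2026). Our proofs adapt the invariant-subspace argument of Furstenberg and Kifer (1983), distortion estimates in the style of Pesin (1977), and the weak Harris argument of Hairer et al. (2011). We prove the versions that we need.

Proposition 5 uses two known effects of multiplicative noise. It can make an unstable direction contract almost surely (Khasminskii, 2012), which Ziyin et al. (2022) use to show that SGD can converge to a local maximum. In several dimensions it can also cause expansion, as in potential Brownian flows (Le Jan, 1985). We produce each effect with a small deterministic change of the potential, and analyze it by the perturbed test function method (Papanicolaou et al., 1977).

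## 4 A Warm-up Example

The following example lives on the circle. It lies outside Definition 1, but can be computed exactly. Let
$$X_{t+1}=X_t+\frac b{2\pi}\sin(2\pi X_t)+\xi_t\pmod 1,$$
where $b\ge1$ and $X_0,\xi_0,\xi_1,\dots$ are independent and uniform.

**Proposition 1.** *The states $X_t$ are independent and uniform for every $b$. Moreover,*
$$\mathbb EJ_{0,t}=1,\qquad \mathbb EJ_{0,t}^2=(1+b^2/2)^t,\qquad \lambda=\log(b/2).$$

*Proof.* Adding a uniform input makes each state uniform and independent of the past. Thus $J_{0,t}$ is a product of independent copies of $1+b\cos(2\pi X_0)$, which gives the two moments. With $z=e^{2\pi ix}$,
$$|1+b\cos 2\pi x|=\tfrac b2\,|z^2+2z/b+1|.$$
Both roots of this polynomial lie on the unit circle, so Jensen's formula gives $\mathbb E\log|1+b\cos2\pi X_0|=\log(b/2)$. The law of large numbers finishes the proof. $\square$

Neither the law of the trajectory nor these moments detect the transition at $b=2$. For $b<2$, a linearized error disappears almost surely although its mean square explodes. This suggests starting a distant segment from a guess.

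For $b>2$, a linearized error of size $a$ reaches order one in about $\log(1/a)/\lambda$ steps. Polynomially many queries cannot reveal all features of a smooth map that have inverse-polynomial size. This suggests that one round gains only logarithmically many steps. The next section proves both statements for regular maps.

## 5 Main Results

### 5.1 A Positive Exponent Forces Almost Linearly Many Rounds

**Proposition 2.** *Let $f$ be regular with $\lambda(f)>0$, and fix $r\ge3$ and $\eta\in(0,1]$. There are $c,C>0$ with the following property. Let $P\ge T\ge2$ and $\varepsilon\in(0,1)$. Suppose that an algorithm of width $P$ outputs $\hat x$ after $R$ rounds, where*
$$R+1\le \frac{cT}{\log P}.$$
*Then there is $g\in\mathcal N_{r,\eta}(f)$ such that*
$$\mathbb P\big(|\hat x-X_T^g|\le\varepsilon\big)\le C(\varepsilon^c+P^{-1}).$$

*Proof Sketch.* Divide space into polynomially small cells and hide an independent, tiny displacement in each. With high probability, the trajectory enters a new cell at every step. After $O(\log P)$ steps, one unknown displacement makes the current cell impossible to guess, even when all inputs are known. Each round therefore uncovers only $O(\log P)$ further cells of the trajectory. The main work is to obtain this anti-concentration at all times from the top exponent alone. See Sec. A.2. $\square$

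**Remark.** Nothing is assumed about the other Lyapunov exponents, which may be negative or zero. We need neither uniform expansion nor irreducibility of the Jacobians. The neighborhood may be arbitrarily small in any fixed $C^r$ norm.

### 5.2 The Logarithmic Speedup Is Attained

**Proposition 3.** *Let $f$ be regular, and let $P\ge T$ be sufficiently large. There is an algorithm of width $P$ with at most $2+CT/\log P$ rounds such that, for every $g\in\mathcal N_{3,1}(f)$,*
$$\mathbb P\Big(\max_{t\le T}|\hat x_t-X_t^g|\le P^{-1/(5d)}\Big)\ge1-P^{-1}.$$

The algorithm extends its estimate using a lookup table and repairs the earlier part using Newton steps (Sec. A.3). Its purpose is to show that Proposition 2 is tight in the query model.

### 5.3 A Negative Exponent Allows Logarithmically Many Rounds

**Proposition 4.** *Let $f$ be regular with $\lambda(f)<0$. There are $\eta,C>0$ with the following property. For all $T\ge2$ and $\varepsilon\in(0,1)$, an algorithm with at most $C\log(T/\varepsilon)$ rounds and $2T$ queries in total achieves*
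$$\mathbb P\Big(\max_{t\le T}|\hat x_t-X_t^g|\le\varepsilon\Big)\ge1-\varepsilon\qquad\text{for every }g\in\mathcal N_{3,\eta}(f).$$

This algorithm simply runs overlapping segments of the recursion. It uses no derivatives and does not exploit the free computation between rounds. The proof uses small fractional moments of the Jacobian, which contract even when the second moment does not (Sec. A.4).

Propositions 2–4 give the following dichotomy.

**Corollary 1.** *Let $f$ be regular, fix integers $r\ge3$ and $k\ge1$, and fix sufficiently small $\eta$ and then $\varepsilon$. Let $R(T)$ be the least number of rounds in which an algorithm of width $T^k$ can compute all $T$ states to accuracy $\varepsilon$, with probability at least $2/3$, for every $g\in\mathcal N_{r,\eta}(f)$. Then*
$$R(T)=\begin{cases}O(\log T)&\text{if }\lambda(f)<0,\\[2pt] \Theta(T/\log T)&\text{if }\lambda(f)>0.\end{cases}$$

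### 5.4 Nearly Identical Targets May Lie on Opposite Sides

For a confining potential with target $\pi$, integration by parts gives $\int\nabla^2V\,d\pi=\int\nabla V\nabla V^\top d\pi\succ0$. One might therefore expect small-step Langevin chains to contract, at least when they mix quickly. Write $\lambda_h(V)$ for the exponent at step size $h$.

**Proposition 5.** *Let $V$ be confining and let $\varepsilon>0$.*

1. *In every dimension, there is $W_-\in C_c^\infty$ with $\sup|W_-|\le\varepsilon$ such that $\lambda_h(V+W_-)<0$ for all sufficiently small $h$.*
2. *If $d\ge3$, there is $W_+\in C_c^\infty$ with $\sup|W_+|\le\varepsilon$ such that $\lambda_h(V+W_+)>0$ for all sufficiently small $h$.*

Both perturbations are sums of low, rapidly oscillating ripples. Ripples in orthogonal directions cause contraction, while ripples in suitably chosen nearby directions cause expansion (Sec. A.5). Their second derivatives are large, so there is no conflict with the robustness in Proposition 4.

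**Corollary 2.** *For every $\varepsilon>0$, there is a confining potential on $\mathbb R^3$ whose target density is within a factor $e^{\pm2\varepsilon}$ of the standard Gaussian density, and whose Langevin map has $R(T)=\Theta(T/\log T)$ for every sufficiently small step size.*

By Holley and Stroock (1987), the log-Sobolev constant of this target is within a factor $e^{2\varepsilon}$ of the Gaussian one. Isoperimetry therefore cannot guarantee that a Langevin trajectory is parallelizable.

## 6 Discussion

Whenever the Lyapunov exponent of a regular map is nonzero, its sign decides whether long trajectories can be computed in few parallel rounds. In particular, no improvement of black-box solvers can remove the obstruction caused by chaos.

The results have several limits. The case $\lambda=0$ remains open, and we do not track the dependence of the constants on the dimension. The lower bound concerns query access, so it is not a circuit lower bound for a network with known weights. It also concerns distance to the exact trajectory for given inputs. Producing a sequence with small residuals, or a sample path with the right law, is a different task. Finally, our analysis of the stabilizing ripples requires a small step size, and we do not claim that they give a practical sampler.

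## References

- N. Anari, S. Chewi and T.-D. Vuong. Fast parallel sampling under isoperimetry. COLT, 2024.
- P. Baxendale. Statistical equilibrium and two-point motion for a stochastic flow of diffeomorphisms. In *Spatial Stochastic Processes*, 1991.
- F. Danieli et al. DeepPCR: Parallelizing sequential operations in neural networks. NeurIPS, 2023.
- P. Doukhan and L. Truquet. Functional dependence and synchronous coupling in ergodic autoregressions. arXiv:2607.08567, 2026.
- F. Flandoli, B. Gess and M. Scheutzow. Synchronization by noise. *Probab. Theory Related Fields*, 2017.
- H. Furstenberg and H. Kesten. Products of random matrices. *Ann. Math. Statist.*, 1960.
- H. Furstenberg and Y. Kifer. Random matrix products and measures on projective spaces. *Israel J. Math.*, 1983.
- X. Gonzalez, L. Kozachkov, D. Zoltowski, K. Clarkson and S. Linderman. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.
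- M. Hairer, J. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields*, 2011.
- R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 1987.
- R. Khasminskii. *Stochastic Stability of Differential Equations*, 2nd edition. Springer, 2012.
- H. T. Kung. New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences. *J. ACM*, 1976.
- Y. Le Jan. On isotropic Brownian motions. *Z. Wahrsch. Verw. Gebiete*, 1985.
- Y. H. Lim et al. Parallelizing non-linear sequential models over the sequence length. ICLR, 2024.
- R. Neal. Circularly-coupled Markov chain sampling. Technical report, University of Toronto, 1999.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
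- G. Papanicolaou, D. Stroock and S. R. S. Varadhan. Martingale approach to some limit theorems. Duke Turbulence Conference, 1977.
- Ya. Pesin. Characteristic Lyapunov exponents and smooth ergodic theory. *Russian Math. Surveys*, 1977.
- Y. Song, C. Meng, R. Liao and S. Ermon. Accelerating feedforward computation via parallel nonlinear equation solving. ICML, 2021.
- Q. Wang et al. Towards scalable parallel-in-time turbulent flow simulations. *Phys. Fluids*, 2013.
- L. Ziyin, B. Li, J. Simon and M. Ueda. SGD with a constant large learning rate can converge to local maxima. ICLR, 2022.
- D. Zoltowski et al. Parallelizing MCMC across the sequence length. NeurIPS, 2025.

## A Delayed Proofs

### A.1 Two Lemmas on Products of Jacobians

Let $K_0=K+|f(0)|+1$. By (R2), the chain started at $x$, with update map $f$ or any $g\in\mathcal N_{3,1}(f)$, satisfies
$$|X_t|\le\rho^t|x|+\Xi_t,\qquad \Xi_t=\sum_{s<t}\rho^{t-1-s}(K_0+|\xi_s|).\tag{2}$$
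Jensen's inequality gives $\sup_t\mathbb Ee^{b\Xi_t}<\infty$ for every $b>0$.

Call a continuous square-matrix function $A$ *admissible* if $\|A(x)\|\le K$ and $\|A(x)^{-1}\|\le e^{K(1+|x|)}$. Along the $f$-chain, define $A_{s,t}=A(X_{t-1})\cdots A(X_s)$, and let $\lambda(A)$ be its top exponent.

Put $\theta_{t+1}=A(X_t)\theta_t/|A(X_t)\theta_t|$. The pair $(X_t,\theta_t)$ is a Feller chain, and it has stationary laws by (2). For such a law $\nu$, let
$$\Lambda(\nu)=\int\log|A(x)\theta|\,d\nu.$$
Stationarity gives $\Lambda(\nu)\le n^{-1}\mathbb E\log\|A_{0,n}\|$ for all $n$, so $\Lambda(\nu)\le\lambda(A)$.

**Lemma 1.** *Let $\sigma\in\{-1,1\}$, and suppose that $\sigma\Lambda(\nu)\le\gamma$ for every stationary $\nu$. For every $\kappa>0$ and all sufficiently small $q>0$, there is $C$ such that*
$$\mathbb E_x|A_{0,t}\theta|^{\sigma q}\le Ce^{|x|}e^{q(\gamma+\kappa)t}$$
*for all $x$, all unit vectors $\theta$ and all $t\ge0$.*

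*Proof.* Let $F=\sigma\log|A(x)\theta|-\gamma-\kappa$ and $S_n=\sum_{t<n}F(X_t,\theta_t)$. We have $|F|\le C_1(1+|x|)$. With $B=1+C_1/(1-\rho)$, equation (2) gives
$$|S_n|\le(B-1)|x|+C_1\sum_{t<n}(1+\Xi_t).\tag{3}$$
We first claim that, for all large $n$,
$$\sup_{x,\theta}\big(\mathbb E S_n-B|x|\big)\le-\kappa n/2.\tag{4}$$

Suppose that (4) fails along $n_i\to\infty$, at starting points $(x_i,\theta_i)$. Then (3) gives $|x_i|\le Cn_i$. The time-averaged laws $\nu_i$ of the first $n_i$ states therefore have bounded first moments. A subsequence converges weakly to a law $\nu$, which is stationary by the Feller property.

Choose $M$ with $C_1\sup_t\mathbb E(\Xi_t-M)_+\le\kappa/4$, and let $F_M=\min\{F,C_1(1+M)\}$. Since $F\le F_M+C_1(|x|-M)_+$,
$$\frac{\mathbb ES_{n_i}-B|x_i|}{n_i}\le\int F_M\,d\nu_i+\frac\kappa4.$$
The function $F_M$ is continuous and bounded above, and $\int F_M\,d\nu\le-\kappa$. The right side thus has upper limit at most $-3\kappa/4$. This contradiction proves (4).

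Fix $n$ satisfying (4), $\rho^n\le1/2$ and $\kappa n/2\ge1+2B\sup_t\mathbb E\Xi_t$. Put $\Delta=S_n+2B(|X_n|-|x|)$. Then
$$\mathbb E\Delta\le-1,\qquad -\Xi-3B|x|\le\Delta\le\Xi-|x|,$$
where $\Xi=C_1\sum_{t<n}(1+\Xi_t)+2B\Xi_n$ has all exponential moments.

If $|x|\le\mathbb E\Xi+1$, the exponential moments of $|\Delta|$ are uniformly bounded. Otherwise $\Delta\le\Xi-\mathbb E\Xi-1$. In both cases, a second-order expansion gives $\mathbb Ee^{q\Delta}\le1$ for all small $q$, uniformly in $(x,\theta)$.

Take also $q\le1/(2B)$. Iterating with the Markov property gives
$$\mathbb E\exp\big(qS_{jn}+2qB|X_{jn}|\big)\le e^{|x|}.$$
By (3), the remaining steps, fewer than $n$, cost only a constant factor. $\square$

Apply Lemma 1 with $\sigma=1$ to a basis of vectors. The Borel–Cantelli lemma then gives
$$\lambda(A)=\sup_\nu\Lambda(\nu).\tag{5}$$
For the chain started at the origin, (2) and the Markov property also give, for small $q$,
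$$\mathbb E\|A_{s,t}\|^q\le Ce^{q(\lambda(A)+\kappa)(t-s)}.\tag{6}$$

**Lemma 2.** *Let $\lambda=\lambda(f)$ and $\kappa>0$. For all sufficiently small $q>0$, the chain started at the origin satisfies*
$$\mathbb E\left(\frac{\|J_{s,k}\|}{\|J_{s,t}\|}\right)^q\le Ce^{-q(\lambda-\kappa)(t-k)}\qquad(0\le s\le k\le t).$$

*Proof.* Suppose that a subspace is invariant under every $A(x)$. In an adapted orthonormal basis, $A$ is block upper triangular. Its diagonal blocks, the restriction $A'$ and the quotient $A''$, are admissible. Multiplying out gives $\|A''_{s,k}\|\le\|A_{s,k}\|$ and
$$\|A_{s,k}\|\le\|A'_{s,k}\|+\|A''_{s,k}\|+K\sum_{j=s}^{k-1}\|A'_{j+1,k}\|\,\|A''_{s,j}\|.\tag{7}$$
Take a small power of (7), and use subadditivity of that power, Cauchy–Schwarz and (6). With Borel–Cantelli, this yields
$$\lambda(A)\le\max\{\lambda(A'),\lambda(A'')\}.\tag{8}$$

Now take $A=Df$. Let $E$ have maximal dimension among the common invariant subspaces whose restricted exponent is less than $\lambda$. We allow $E=\{0\}$, in which case all terms involving $A'$ are absent. Clearly $E\ne\mathbb R^d$.

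We claim that every stationary law for the quotient $A''$ has $\Lambda(\nu)\ge\lambda$. Otherwise some ergodic one has $\gamma=\Lambda(\nu)<\lambda$. Define the subspaces
$$E(x)=\Big\{v:\ \limsup_{n}\tfrac1n\log|A''_{0,n}v|\le\gamma\ \ \mathbb P_x\text{-a.s.}\Big\},$$
$$E_*=\{v:\ v\in E(x)\text{ for Lebesgue-almost every }x\}.$$
Since $X_1$ has a positive density, the Markov property gives $E(x)=A''(x)^{-1}E_*$ for every $x$. By Birkhoff's theorem some $E(x)$ is nonzero, so $E_*\ne\{0\}$.

Choosing a basis of $E_*$ shows that $E_*\subset E(x)$ for almost every $x$. Hence $A''(x)E_*\subset E_*$ for almost every $x$, and for every $x$ by continuity. The exponent of $A''$ on $E_*$ is at most $\gamma$. By (8), $E\oplus E_*$ is then a larger invariant subspace with exponent below $\lambda$. This contradiction proves the claim.

Apply Lemma 1 to $A''$ with $\sigma=-1$, starting at time $j$ from a top left singular vector of $A''_{s,j}$. This gives
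$$\mathbb E\big(\|A''_{s,j}\|/\|A''_{s,t}\|\big)^{2q}\le Ce^{-2q(\lambda-\kappa)(t-j)}.$$
We may decrease $\kappa$ so that $\lambda(A')+2\kappa<\lambda$. Divide (7) by $\|J_{s,t}\|\ge\|A''_{s,t}\|$ and take $q$-th powers. Cauchy–Schwarz and (6) bound the expectation by
$$C\sum_{j=s}^k e^{q(\lambda(A')+\kappa)(k-j)-q(\lambda-\kappa)(t-j)}\le Ce^{-q(\lambda-\kappa)(t-k)}.\qquad\square$$

### A.2 Proof of Proposition 2

Write $\lambda=\lambda(f)>0$. For $u\ge1$, call a path *$u$-good on $[s,t]$* if, for all $s\le k\le l\le t$,
$$\|J_{k,l}\|\le u\,e^{\lambda(l-k)+\lambda(t-k)/4},\qquad \|J_{s,k}\|\le u\,\|J_{s,t}\|\,e^{-3\lambda(t-k)/4}.\tag{9}$$
Use (6) and Lemma 2 with $\kappa=\lambda/8$ and a common $q\le1$. By Markov's inequality, each inequality in (9) fails with probability at most $Cu^{-q}e^{-q\lambda(t-k)/8}$. Summing over $k$ and $l$, and also using Lemma 2 with $k=s$, we obtain for every $a>0$
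$$\mathbb P(\text{not $u$-good on }[s,t])\le Cu^{-q},\qquad \mathbb P(a\|J_{s,t}\|<1)\le Ca^{-q}e^{-q\lambda(t-s)/2}.\tag{10}$$

**Lemma 3.** *Fix arbitrary additive inputs on $[s,t)$. Let $\Phi(y)$ be the state at time $t$ of the $f$-recursion started from $y$ at time $s$. If $y$ is uniform on a ball of radius $a$, then for all $z\in\mathbb R^d$, $u\ge1$ and $\varepsilon>0$,*
$$\mathbb P\big(|\Phi(y)-z|\le\varepsilon,\ \text{the path is $u$-good on }[s,t],\ a\|J_{s,t}\|\ge1\big)\le Cu^3\sqrt\varepsilon.$$

*Proof.* Consider a $u$-good path, and let $\Delta_k$ be the difference between another path with the same inputs and this one. Taylor's formula gives
$$\Delta_l=J_{s,l}\Delta_s+\sum_{k=s}^{l-1}J_{k+1,l}\,e_k,\qquad |e_k|\le K|\Delta_k|^2.$$
Put $b=\|J_{s,t}\||\Delta_s|$. Suppose that $|\Delta_k|\le2ub\,e^{-3\lambda(t-k)/4}$ for $s\le k<l$. By (9), the sum has norm at most
$$4Ku^3b^2e^{-\lambda(t-l)}\sum_{k<l}e^{-\lambda(t-k)/4}\le C_2u^3b^2e^{-\lambda(t-l)},$$
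where $C_2\ge1$. If $C_2u^2b\le1$, the supposed bound therefore extends to $k=l$. By induction,
$$|\Delta_t-J_{s,t}\Delta_s|\le C_2u^3b^2\qquad\text{whenever }C_2u^2b\le1.\tag{11}$$

We may assume $5C_2u^2\sqrt\varepsilon\le1$, since otherwise the lemma is trivial. Let $Y$ be the set of points of the ball at which the event occurs. For $y\in Y$, put $\ell(y)=\sqrt\varepsilon/\|D\Phi(y)\|$, which is at most $a$.

If $y'\in Y$ and $|y'-y|\le5\ell(y)$, then (11) gives
$$|D\Phi(y)(y'-y)|\le2\varepsilon+25C_2u^3\varepsilon.$$
Thus $y'$ lies in a slab of width $Cu^3\sqrt\varepsilon\,\ell(y)$, perpendicular to a top right singular vector of $D\Phi(y)$. Consequently,
$$\operatorname{vol}\big(Y\cap B(y,5\ell(y))\big)\le Cu^3\sqrt\varepsilon\,\operatorname{vol}B(y,\ell(y)).$$
Vitali's covering lemma provides disjoint balls $B(y_i,\ell(y_i))$ whose fivefold enlargements cover $Y$. The disjoint balls lie in a ball of radius $2a$, so summing proves the lemma. $\square$

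We now prove the proposition. We may assume that $P$ is large, since bounded $P$ is covered by increasing $C$. Set
$$u=P^{2/q},\qquad \delta=P^{-8-12/q},\qquad a=\delta^{2r},\qquad m=\lceil C_3\log P\rceil,$$
where $C_3$ is large enough that $a^{-q}e^{-q\lambda(m-1)/2}\le P^{-2}$. Choose $c$ so that the hypothesis on $R$ implies $(R+1)m\le T$.

**Step 1: the hard maps.** Tile $\mathbb R^d$ by cubes of side $\delta$, centered at the points $p\in\delta\mathbb Z^d$. The *core* of a cube consists of its points at distance at least $\delta^2$ from its boundary.

Choose a smooth cutoff $\chi$ that is supported in the interior of the cube at the origin, equals one near its core, and satisfies $\|D^j\chi\|\le C\delta^{-2j}$ for $j\le r$. Given labels $\alpha_p$ in the unit ball, define
$$w_\alpha(x)=a\sum_p\chi(x-p)\,\alpha_p\cdot(x-p),\qquad g_\alpha=f+\nabla w_\alpha.$$
Then $\|w_\alpha\|_{C^r}\le C\delta\le\eta$, and $g_\alpha=f+a\alpha_p$ on the core of cube $p$.

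We answer each query by revealing the label of its cube. This determines the value and all derivatives of $g_\alpha$ at the query, so it can only help the algorithm.

**Step 2: deferred sampling of the labels.** Let $(\zeta_t)$ and $(\beta_p)$ be uniform on the unit ball, independent of each other and of everything else. Define
$$Z_0=0,\qquad Z_{t+1}=f(Z_t)+\xi_t+a\zeta_t.$$
Set $\alpha_p=\zeta_t$ if $Z$ first visits cube $p$ at a time $t<T$, and $\alpha_p=\beta_p$ otherwise.

Given $\xi$, the cube visited at time $t$ is determined before $\zeta_t$ is drawn. This is the same as drawing all labels in advance and reading each one at its first visit. Hence the labels $\alpha_p$ are independent and uniform, and they are independent of $\xi$ and of the algorithm's coins.

Let $\mathcal A$ be the event that $Z_0,\dots,Z_{T-1}$ lie in the cores of distinct cubes. On $\mathcal A$, we have $Z_t=X_t^{g_\alpha}$ for all $t\le T$. A Gaussian vector with covariance $\Gamma$ and arbitrary mean lies in a given cube with probability at most $C\delta^d$. It lies outside all cores with probability at most $C\delta$, because each coordinate has a bounded unimodal density. Therefore
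$$\mathbb P(\mathcal A^c)\le C(T^2\delta^d+T\delta)\le C/P.$$

**Step 3: all windows are good.** The input sequences $(\xi_t+a\zeta_t)_{t<T}$ and $(\xi_t)_{t<T}$ are within total variation distance $CaT$. The same is therefore true of $Z$ and the $f$-chain.

Let $\mathcal G$ be the event that, for every $m\le t\le T$, the path $Z$ is $u$-good on $[t-m+1,t]$ and $a\|J_{t-m+1,t}\|\ge1$. Here the Jacobians are those of $f$ along $Z$. By (10),
$$\mathbb P(\mathcal G^c)\le CaT+CTP^{-2}\le C/P.$$

**Step 4: one round gains at most $m$ steps.** Define $\alpha^{(j)}$ in the same way as $\alpha$, but using only visits at times $t<jm$. Consider a simulated run in which round $j$ is answered from $\alpha^{(j)}$. The algorithm is extended arbitrarily to inconsistent transcripts.

The simulated queries in round $j$ depend only on $\xi$, $\beta$, the coins, and the variables $\zeta_s$ with $s<(j-1)m$. Fix one such query $z$ and a time $t$ with $jm\le t<T$. Condition on all randomness except $\zeta_{t-m}$. Then $z$ is fixed, $Z_{t-m+1}$ is uniform on a ball of radius $a$, and all later inputs are fixed. Lemma 3 gives
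$$\mathbb P(\mathcal G\text{ holds and }Z_t\text{ lies in the cube of }z)\le Cu^3\sqrt\delta=CP^{-4}.$$
There are at most $PRT\le P^3$ pairs of a query and a time. Thus, with probability at least $1-C/P$, no query in any round $j$ meets a cube visited at a time in $[jm,T)$.

On this event, $\alpha$ and $\alpha^{(j)}$ agree on all cubes queried in round $j$, for every $j$. By induction on $j$, the real and simulated runs coincide.

**Step 5: the output.** Since $T-m\ge Rm$, the simulated output does not depend on $\zeta_{T-m}$. Apply Lemma 3 and (10) to the last window, now with $u=\varepsilon^{-1/12}$. The simulated output is within $\varepsilon$ of $Z_T$ with probability at most
$$C\big(\varepsilon^{1/4}+\varepsilon^{q/12}+P^{-1}\big).$$
By Steps 2 and 4, the same bound holds for the real output and $X_T^{g_\alpha}$, averaged over $\alpha$. Since $\alpha$ is independent of the inputs and the coins, the bound holds for some fixed $\alpha$. $\square$

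### A.3 Proof of Proposition 3

Let $K'=K+1$, which bounds $\|Dg\|$ and $\|D^2g\|$. Put $L=2K'$ and $m=\lfloor\log P/(4d\log L)\rfloor$. By (2), for large $P$, all states up to time $T$ have norm at most $3\log P$ with probability at least $1-1/P$. We work on this event.

In the first round, query a grid of at most $P$ points covering the ball of radius $1+3\log P$. For large $P$, nearest-neighbor lookup gives a map $\tilde g$ with $|\tilde g-g|\le P^{-1/(2d)}\le L^{-2m}$ on that ball.

We maintain estimates $\hat x_0,\dots,\hat x_\tau$ whose errors satisfy
$$e_s:=|\hat x_s-X_s^g|\le L^{-(\tau+m-s)}.\tag{12}$$
Initially $\tau=0$ and $\hat x_0=0$. In one round, query $g$ and $Dg$ at $\hat x_s$ for all $s<\tau$. Then put $\hat x'_0=0$ and, stopping at time $T$, compute
$$\hat x'_{s+1}=\xi_s+\begin{cases}g(\hat x_s)+Dg(\hat x_s)(\hat x'_s-\hat x_s),&s<\tau,\\ \tilde g(\hat x'_s),&\tau\le s<\tau+m.\end{cases}$$
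The new errors satisfy $e'_{s+1}\le K'e'_s+K'e_s^2$ in the first range, and $e'_{s+1}\le K'e'_s+L^{-2m}$ in the second. In their respective ranges, both $e_s^2$ and $L^{-2m}$ are at most $L^{-(\tau+2m-s)}$.

Induction on $s$ gives $e'_s\le L^{-(\tau+2m-s)}$, which also keeps the estimates inside the tabulated ball. This is (12) with $\tau+m$ in place of $\tau$. After $1+\lceil T/m\rceil$ rounds, every error is at most $L^{-m}\le P^{-1/(5d)}$. $\square$

### A.4 Proof of Proposition 4

Let $Y,Y'$ be two $g$-trajectories with the same inputs, started at $x,x'$. Let $X$ be the $f$-trajectory from $x$ with those inputs.

**Step 1: local contraction.** For small $q\le1$, Lemma 1 gives $\mathbb E_x\|J_{0,n}\|^{2q}\le Ce^{|x|-cn}$. By Cauchy–Schwarz and (2), we can fix $n$ with $\rho^n\le1/2$ and
$$\mathbb E_x\big[\|J_{0,n}\|^qe^{|X_n|}\big]\le\tfrac14e^{|x|}\qquad\text{for all }x.$$
Condition (R1) and induction over these $n$ steps give the deterministic bounds
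$$|Y_n-X_n|\le C\eta,\qquad |Y_n-Y'_n|\le\big(\|J_{0,n}\|+C(\eta+|x-x'|)\big)|x-x'|.$$
Put $G(x,x')=|x-x'|^qe^{|x|}$. For sufficiently small $\eta<1-\rho$ and $b>0$, it follows that
$$\mathbb EG(Y_n,Y'_n)\le\tfrac12G(x,x')\qquad\text{whenever }|x-x'|\le b.$$
Let $D=\min\{1,G/b^q\}$ and $D_t=D(Y_t,Y'_t)$. Then $\mathbb ED_n\le D_0/2$ when $D_0<1$, and $\mathbb ED_n\le D_0$ always. By the Markov property, both statements hold with any positive multiple $N$ of $n$ in place of $n$.

**Step 2: approach from a bounded set.** Let $U_t=|Y_t|+|Y'_t|$. By (2), $\mathbb EU_N\le U_0/2+C_0$, where $C_0$ does not depend on $N$ or $g$.

Suppose that $U_0\le8C_0$. Then $|Y_1-Y'_1|\le M:=8C_0(K+1)$. By (R3), choose a ball $B(z,M+2)$ on which $\|Dg\|\le\rho+\eta<1$. If $Y_1,\dots,Y_N\in B(z,1)$, then
$$|Y_N-Y'_N|\le M(\rho+\eta)^{N-1}.$$
Fix $N$ so large that this implies $D_N\le1/2$. The Gaussian inputs give this event a probability that is bounded below uniformly in $x,x',g$. Hence $\mathbb ED_N\le1-p_0$ whenever $U_0\le8C_0$, for some $p_0\in(0,1/2]$.

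**Step 3: global contraction.** Put $\beta=p_0/(5C_0)$ and $H_t=\sqrt{D_t(1+\beta U_t)}$. Cauchy–Schwarz gives
$$(\mathbb EH_N)^2\le\mathbb ED_N\,\big(1+\beta(U_0/2+C_0)\big).$$
The right side is at most $H_0^2$ times the following factor:

- $(1+p_0/5)/2$, if $D_0<1$;
- $1-p_0^2$, if $D_0=1$ and $U_0\le8C_0$;
- $(1+p_0)/(1+8p_0/5)$, if $D_0=1$ and $U_0>8C_0$.

All three factors are below one, so $\mathbb EH_{jN}\le e^{-cj}H_0$. Now use $D_t\le H_t$, Markov's inequality, and the Lipschitz bound on $g$ between multiples of $N$. This gives
$$\mathbb P(|Y_t-Y'_t|>\varepsilon)\le C\varepsilon^{-q}e^{-ct}(1+|x|+|x'|).\tag{13}$$

**Step 4: the algorithm.** Let $m=\lceil C_4\log(T/\varepsilon)\rceil$. For each $j\ge0$ with $jm<T$, worker $j$ starts from the origin at time $jm$. It runs the recursion with the given inputs for $2m$ steps, or until time $T$. Worker $0$ reports all its states, and every other worker discards its first $m$ steps.

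This takes at most $2m$ rounds, $T$ queries per round and $2T$ queries in total. By (13), (2) and a union bound, the failure probability is at most $CT\varepsilon^{-q}e^{-cm}$. This is at most $\varepsilon$ when $C_4$ is large. $\square$

### A.5 Proof of Proposition 5

Take finitely many pairwise nonparallel unit vectors $n_j$ and weights $a_j>0$. Let $\psi$ be smooth on $\mathbb R^d\setminus\{0\}$, with $\psi(v)-\log|v|$ homogeneous of degree zero. Define
$$\mathcal S\psi(v)=\sum_ja_j^2\,(n_j\cdot v)^2\,n_j^\top\nabla^2\psi(v)\,n_j.$$
Steps 1 and 2 show that if $\mathcal S\psi$ has a strict constant sign, then a small ripple gives the exponent that sign. Steps 3 and 4 realize both signs.

Set
$$W(x)=\frac B\omega\,\chi(x)\sum_ja_j\cos(\omega\,n_j\cdot x),\qquad U=V+W,$$
where $\omega\ge1$, $\chi\in C_c^\infty$, $0\le\chi\le1$ and $|\nabla\chi|\le1$. The potential $U$ is confining. We will choose $B$, then $\chi$, then $\omega$, and finally $h$.

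**Step 1: the small-step limit.** Since $|\nabla W|\le CB$, the Langevin chain for $U$ satisfies, for small $h$,
$$\mathbb E_x|X_1|^2\le(1-\mu h/2)|x|^2+Ch(1+B^2).$$
Thus every stationary law $\nu_h$ of $(X_t,\theta_t)$ satisfies $\int|x|^2d\nu_h\le C(1+B^2)$, with $C$ independent of $\chi,\omega,h$. These laws are tight.

Let $\nu$ be any weak limit of such laws as $h\to0$. By choosing $\chi=1$ on a large ball that depends on $B$ but not on $\omega$, we ensure that $\int\chi^2d\nu\ge1/2$. Put
$$\mathcal L=\Delta_x-\nabla U\cdot\nabla_x-(\nabla^2U\,v)\cdot\nabla_v.$$
Suppose that $F(x,v)$ is smooth, homogeneous of degree zero in $v$, and independent of $x$ outside a compact set. By Taylor's formula, its expected one-step increment divided by $h$ converges uniformly to the bounded continuous function $\mathcal LF$. Hence
$$\int\mathcal LF\,d\nu=0.\tag{14}$$
Similarly, along the chosen sequence,
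$$\Lambda(\nu_h)/h\longrightarrow\Lambda_0(\nu):=-\int\theta^\top\nabla^2U\,\theta\,d\nu=\int\mathcal L\log|v|\,d\nu.\tag{15}$$

**Step 2: averaging the ripples.** Write $c_j=\cos(\omega n_j\cdot x)$, $s_j=\sin(\omega n_j\cdot x)$ and $D_j=(n_j\cdot v)\,n_j\cdot\nabla_v$. Define
$$\Psi=\psi+\frac B\omega\,\chi\sum_ja_jc_jD_j\psi.$$
By (14), $\Lambda_0(\nu)=\int\mathcal L\Psi\,d\nu$.

Call a term *oscillatory* if it is a finite sum of functions $e^{i\omega k\cdot x}F(x,\theta)$, where $k\ne0$ and $F$ is smooth, compactly supported and independent of $\omega$. We have
$$\mathcal L(e^{i\omega k\cdot x}F)=-\omega^2|k|^2e^{i\omega k\cdot x}F+O(\omega).$$
By (14), every oscillatory term therefore has $\nu$-integral $O(1/\omega)$. These error constants may depend on $B$ and $\chi$, but not on $\nu$.

In $\mathcal L\Psi$, the Hessian of $W$ acting on $\psi$ contributes $B\omega\chi\sum_ja_jc_jD_j\psi$. This cancels the leading term of the Laplacian of $\Psi-\psi$. What remains is
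$$\mathcal L\Psi=B^2\chi^2\sum_{i,j}a_ia_j\big[c_ic_jD_iD_j\psi-s_is_j(n_i\cdot n_j)D_j\psi\big]-(\nabla^2V\,v)\cdot\nabla\psi+\text{oscillatory}+O(1/\omega).$$
The terms with $i\ne j$ are oscillatory because $n_i\pm n_j\ne0$. The functions $c_j^2$ and $s_j^2$ equal $1/2$ plus an oscillation. Finally,
$$(D_j^2-D_j)\psi=(n_j\cdot v)^2\,n_j^\top\nabla^2\psi\,n_j.$$
It follows that
$$\Big|\Lambda_0(\nu)-\frac{B^2}2\int\chi^2\,\mathcal S\psi\,d\nu\Big|\le C_5+O(1/\omega),$$
where $C_5$ depends only on $V$ and $\psi$.

Suppose that $\sigma\mathcal S\psi\ge c_0>0$ for a sign $\sigma$. Choose $B$ with $B^2c_0/4\ge C_5+3$, and choose $\chi$ as in Step 1. For large $\omega$, we have $\sup|W|\le\varepsilon$ and $\sigma\Lambda_0(\nu)\ge2$ for every limit $\nu$.

By tightness and (15), all stationary laws then satisfy $\sigma\Lambda(\nu_h)\ge h$ for all sufficiently small $h$. Equation (5) gives $\sigma\lambda_h(U)\ge h$.

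**Step 3: orthogonal ripples contract.** Let the $n_j$ be the coordinate vectors and let $a_j=1$. With $\kappa=1/(4d^2)$, put
$$N_j(v)=\sqrt{v_j^2+\kappa^2|v|^2},\qquad N=\sum_jN_j,\qquad\psi=\log N.$$
Fix $j$, write $N_j^2=\sum_iq_iv_i^2$, and let $p_i=q_iv_i^2/N_j^2$. Then
$$\sum_iv_i^2\partial_i^2N_j=N_j\Big(1-\sum_ip_i^2\Big)\le2N_j(1-p_j)\le\frac{2\kappa^2|v|^2}{N_j}\le2\kappa|v|.$$
Euler's identity and Cauchy–Schwarz give $\sum_i(v_i\partial_iN)^2\ge N^2/d$. Since $N\ge|v|$,
$$\mathcal S\psi=\frac{\sum_iv_i^2\partial_i^2N}N-\frac{\sum_i(v_i\partial_iN)^2}{N^2}\le2d\kappa-\frac1d=-\frac1{2d}.$$
This proves part 1.

**Step 4: ripples along a cone expand.** Let $k=d-1\ge2$. By Carathéodory's theorem, there is a finitely supported random vector $u$ on the sphere of radius $\sqrt k$ in $\mathbb R^k$ whose moments up to order four agree with those of the uniform law. For $w\in\mathbb R^k$, the variable $z=u\cdot w$ satisfies
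$$\mathbb Ez=\mathbb Ez^3=0,\qquad \mathbb Ez^2=|w|^2,\qquad \mathbb Ez^4=\frac{3k}{k+2}|w|^4.$$
For each support point $u_j$, let $n_j$ be the unit vector along $(1,u_j/3)$, and let $a_j^2=\mathbb P(u=u_j)\,|(1,u_j/3)|^4$. These vectors are pairwise nonparallel.

Write $v=(3y,w)$, and put
$$Q=\tfrac32y^2+|w|^2,\qquad\psi=\tfrac12\log Q.$$
In the coordinates $(y,w)$, the vector $(1,u/3)$ becomes $(1,u)/3$, and $(1,u/3)\cdot v=3(y+z/9)$. Hence
$$\mathcal S\psi=\mathbb E\left[\Big(y+\frac z9\Big)^2\left(\frac{k+3/2}Q-\frac{2(3y/2+z)^2}{Q^2}\right)\right].$$
Expanding gives
$$Q^2\mathcal S\psi=\frac32\Big(k-\frac32\Big)y^4+\Big(k-\frac{11}6+\frac{k-3/2}{54}\Big)y^2|w|^2+\frac1{81}\Big(\frac32+\frac{k(k-4)}{k+2}\Big)|w|^4.$$
All three coefficients are positive for $k\ge2$. Thus $\mathcal S\psi$ is bounded below by a positive constant on the unit sphere, which proves part 2. $\square$
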